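\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{ndef}{Definition}
\newtheorem{nlem}{Lemma}
\newtheorem{nexp}{Example}
\newtheorem{nthm}{Theorem}
\newtheorem{ncor}{Corollary}
\newtheorem*{nhyp}{Small-Set Expansion Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Approximability of Integral Load Shedding\\ in Complex Event Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Complex Event Processing (CEP) system that runs short of memory must choose which event types to keep, so that the surviving queries have the largest utility. He, Barman and Naughton gave a $p/(1-f)$-approximation for this problem, where each event type occurs in at most $p$ queries and each query needs at most a fraction $f$ of the memory. The best earlier ratio we know of for general $p$ is $1/(1-e^{-1/p})>p+1/2$. We show that the ratio can be made sublinear in $p$ when the total memory demand is at most $\kappa$ times the budget. For fixed $p,\kappa\ge2$ we give a randomized polynomial-time algorithm with ratio
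\[
(1+o(1))\cdot p\cdot\max\Big\{\frac{\ln\kappa}{\ln(p\kappa)},\ \frac{1}{\ln\ln(p\kappa)}\Big\},
\]
where $o(1)$ tends to zero as $p\kappa$ grows. Assuming the Small-Set Expansion Hypothesis and $\mathrm{P}\neq\mathrm{NP}$, this is optimal, including the leading constant. With no bound on $\kappa$ we give a deterministic $p$-approximation for every $p\ge2$, which is optimal under the same assumptions. Both algorithms can also respect a CPU budget.
\end{abstract}

\section{Introduction}

Complex event processing, or CEP, evaluates long-standing pattern queries over a stream of events. A warehouse, for example, may raise one alert when a pallet is scanned and then shipped within a minute, and another when a pallet is scanned and then reported damaged. Both queries read the scan events, and the system stores these events only once.

During a burst there may be too little memory for all arriving events, and some load has to be shed. He, Barman and Naughton~\cite{HBN} formulated this decision as utility maximization. In their \emph{integral memory-bound} problem (IMLS), each event type is kept or dropped as a whole, and a query earns its utility only if all of its event types are kept. The \emph{integral dual-bound} problem (IDLS) adds a CPU budget.

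IMLS is hard to approximate in general. The guarantee of~\cite{HBN} that stays within the budget is a ratio of $p/(1-f)$. Here $p$ bounds the number of queries that share an event type, and $f$ is the fraction of the memory needed by the largest query. The same ratio is obtained there for IDLS in pseudo-polynomial time. For IMLS, Arulselvan's greedy algorithm~\cite{Arul} has ratio $1/(1-e^{-1/p})$. All of these ratios exceed $p$.

In this work we ask how much better one can do. The answer depends on the \emph{overload} $\kappa$, the factor by which the memory demand may exceed the budget. Write
\begin{equation}\label{eq:gamma}
L=\ln(p\kappa),\qquad \Gamma=\min\Big\{\frac{L}{\ln\kappa},\ \ln L\Big\}.
\end{equation}
Our main result is a randomized algorithm with ratio $(1+o(1))\,p/\Gamma$ as $p\kappa\to\infty$, for both IMLS and IDLS. It never exceeds a budget and needs no assumption on $f$ or on the length of the queries. It runs in polynomial time for fixed $p$ and $\kappa$, with an exponent that depends on them. For a constant overload the ratio is $(1+o(1))\,p/\ln\ln p$, which improves the earlier guarantees by an unbounded factor.

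We also show that, under the Small-Set Expansion Hypothesis (SSEH), it is NP-hard to achieve ratio $(1-o(1))\,p/\Gamma$. It follows that, under SSEH, a bound on the overload is necessary for any constant ratio below $p$. Without such a bound we attain ratio exactly $p$, for every $p\ge2$, by a simple deterministic algorithm. Neither algorithm relies on SSEH.

Sections~\ref{sec:background} and~\ref{sec:problem} set up the model, and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:memory} and~\ref{sec:dual} treat the memory-bound and dual-bound problems, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Background: Complex Event Processing}\label{sec:background}

We use the model of~\cite{HBN}. A stream is a time-ordered sequence of events, each with a type from a set $\Sigma=\{E_j\}$. A query $Q_i\in\mathcal{Q}$ is a sequence of event types together with a time window. A match of $Q_i$ is a subsequence of the stream that has these types and fits in the window. We write $E_j\in Q_i$ if type $E_j$ occurs in $Q_i$.

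Events of type $E_j$ arrive at rate $\lambda_j$ and occupy $m_j$ units of memory each. Query $Q_i$ has $n_i$ expected matches per unit time, and each match has utility $w_i$ and CPU cost $c_i$. These quantities are given as nonnegative rational numbers.

\section{CEP Load Shedding}\label{sec:problem}

\subsection{Utility and resource constraints}

Put $a_j=\lambda_jm_j$, $u_i=n_iw_i$ and $b_i=n_ic_i$. For a set $T$ of queries, $u(T)$ and $b(T)$ denote the corresponding sums. We say that $T$ \emph{needs} $E_j$ if $E_j$ occurs in some query of $T$, and we let $\mem(T)$ be the sum of $a_j$ over the types that $T$ needs. Given budgets $M,C>0$, the dual-bound problem is
\[
\text{(IDLS)}\qquad \max_{T\subseteq\mathcal{Q}}\ u(T)\quad\text{s.t.}\quad \mem(T)\le M,\quad b(T)\le C .
\]
IMLS is the case in which every $b_i$ is zero. These are the integer programs of~\cite{HBN} with the event variables eliminated. An algorithm has ratio $\alpha\ge1$ if it returns a feasible set of utility at least $\OPT/\alpha$. A randomized algorithm must always return a feasible set, and must reach this utility with probability at least $1/2$.

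\subsection{Sharing and overload}

\begin{ndef}
Let $p,\kappa\ge2$ be integers. In a \textbf{$p$-instance}, each event type occurs in at most $p$ queries. A \textbf{$(p,\kappa)$-instance} is a $p$-instance with $\sum_ja_j\le\kappa M$.
\end{ndef}

The \emph{size} of $Q_i$ is $s_i=\sum_{E_j\in Q_i}a_j$. In a $p$-instance, the sizes of the queries in any set $T$ add up to at most $p\cdot\mem(T)$.

\begin{nexp}\label{ex}
Take four event types of unit memory cost, the budget $M=3$, and the unit-utility queries $SEQ(A,B)$, $SEQ(B,C)$, $SEQ(A,C)$ and $SEQ(C,D)$. This is a $(3,2)$-instance. Dropping $D$ preserves three queries. A method that charges every query its full size, which is $2$, can afford only one.
\end{nexp}

Table~\ref{tab} lists our results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Problem & Earlier ratio & Ratio in this paper & Hardness under SSEH\\\hline
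IMLS, any overload & $1/(1-e^{-1/p})$ \cite{Arul} & $p$ [Thm.~\ref{thm:p}] & $p-\eps$ [Cor.~\ref{cor}]\\
IMLS, fixed $p,\kappa$ & same & $(1+o(1))p/\Gamma$ [Thm.~\ref{thm:main}] & $(1-o(1))p/\Gamma$ [Thm.~\ref{thm:hard}]\\\hline
IDLS, any overload & $p/(1-f)$, pseudo-poly.\ \cite{HBN} & $p$ [Thm.~\ref{thm:dual}] & $p-\eps$\\
IDLS, fixed $p,\kappa$ & same & $(1+o(1))p/\Gamma$ [Thm.~\ref{thm:dual}] & $(1-o(1))p/\Gamma$\\\hline
\end{tabular}
\caption{Approximation results for $p\ge2$. The $o(1)$ terms vanish as $p\kappa\to\infty$.}\label{tab}
\end{table}

\section{Related work}\label{sec:related}

IMLS is the set-union knapsack problem of Goldschmidt, Nehme and Yu~\cite{GNY}, and its unweighted form is Densest $k$-Subhypergraph. Besides~\cite{HBN,Arul}, the closest work is that of Gandhi and Kortsarz~\cite{GK}. They maximize the weight of a vertex set that touches a bounded number of edges of a graph, which is IMLS with $p=2$ and unit memory costs. They obtain ratio $2$ and show that it is optimal under SSEH. Our results for unbounded overload extend theirs to all $p$, to arbitrary costs and to a CPU budget. The algorithms of~\cite{CDKKR,Taylor} instead bound the length of the queries, and their ratios are polynomial in $|\Sigma|$.

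Strong lower bounds that do not track $p$ are due to Khot and Saket~\cite{KS}, assuming NP has no subexponential algorithms, and to Manurangsi~\cite{Man}, assuming SSEH. Recently Rashkovits~\cite{Rash} derived NP-hardness of some constant factor for Densest $k$-Subgraph with maximum degree $13$, relying on statements in a preprint of OpenAI~\cite{OAI}.

We borrow several techniques. Our main algorithm conditions a sum-of-squares relaxation to remove global correlation, as in~\cite{BRS,RT}. Selecting vertices from the far tail of a Gaussian comes from work on coloring and independent sets~\cite{KMS,Halp}. Our reduction uses symmetrized tuples of vertices of a small-set expansion instance, as in~\cite{RS,RST}. Ghoshal and Lee~\cite{GL} develop that approach for general constraint problems with a cardinality constraint. We analyze the reduction by the martingale method of Neveu~\cite{Neveu}, with third-moment error terms in the manner of De, Mossel and Neeman~\cite{DMN}.

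\section{Memory-bound load shedding}\label{sec:memory}

\subsection{A complexity analysis}

Consider a regular edge-weighted undirected graph on a vertex set $V$. For $S\subseteq V$, let $\mathrm{stay}(S)$ be the probability that one step of the random walk from a uniform vertex of $S$ ends in $S$. Our lower bounds assume the following unproved hypothesis.

\begin{nhyp}[\cite{RS}]
For every $\eta>0$ there is $\delta\in(0,1/2]$ for which it is NP-hard to distinguish graphs in which some set of $\delta|V|$ vertices has $\mathrm{stay}(S)\ge1-\eta$ from graphs in which every such set has $\mathrm{stay}(S)\le\eta$.
\end{nhyp}

\begin{nthm}\label{thm:hard}
Assume SSEH. For every $\eps>0$ there is $L_0$ such that, for all fixed $p,\kappa\ge2$ with $\ln(p\kappa)\ge L_0$, it is NP-hard to approximate IMLS on $(p,\kappa)$-instances within $(1-\eps)\,p/\Gamma$.
\end{nthm}

For fixed $p$ we have $\Gamma\to1$ as $\kappa\to\infty$, which gives the following.

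\begin{ncor}\label{cor}
Assume SSEH. For every fixed $p\ge2$ and $\eps>0$, it is NP-hard to approximate IMLS on $p$-instances within $p-\eps$.
\end{ncor}

The two terms of $\Gamma$ come from opposite situations. In the first, only a $1/\kappa$ fraction of the load can be kept. In the second, only about a $1/L$ fraction has to be shed, but the event types to shed are hard to locate. Both are built from one gap problem. Its NO case consists of approximate forms of the Gaussian hypercontractive inequalities of Nelson and Borell.

\begin{nlem}\label{lem:gap}
Assume SSEH. Fix rationals $\rho,\mu\in(0,1)$, a number $\xi>0$, and exponents $\alpha,\beta>0$ with $(1-\alpha)(1-\beta)\ge\rho\alpha\beta$. Given the table of the joint distribution of two finite random variables $X,Y$, it is NP-hard to distinguish the following cases.

\emph{YES:} There are sets $A,B$ with $\Pr[X\in A]\ge\rho\mu-\xi$, $\Pr[Y\in B]\le\mu$ and $\Pr[X\in A,\,Y\notin B]\le\xi$.

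\emph{NO:} All $[0,1]$-valued functions $\varphi=\varphi(X)$ and $\psi=\psi(Y)$ satisfy
\begin{align*}
\E[\varphi\psi]&\le(\E\varphi)^\alpha(\E\psi)^\beta+\xi\qquad\text{if }\alpha,\beta<1,\\
\E[\varphi\psi]&\ge(\E\varphi)^\alpha(\E\psi)^\beta-\xi\qquad\text{if }\alpha,\beta>1.
\end{align*}
\end{nlem}

We prove the lemma in Appendix~\ref{app:gap} and the theorem in Appendix~\ref{app:hard}. The queries in the hard instances have unbounded length.

\subsection{A general approximation}

The bound of Corollary~\ref{cor} is met by partial enumeration and LP rounding, as used for multidimensional knapsack by Frieze and Clarke~\cite{FC}.

\begin{nthm}\label{thm:p}
For $p\ge2$, IMLS on $p$-instances has a deterministic $p$-approximation. Its running time is a fixed polynomial in the input length.
\end{nthm}

\begin{proof}
We keep the CPU constraint for later use. Let $T^*$ be optimal. We try all sets of at most four queries, so assume $|T^*|>4$. By enumeration we may assume that we know the set $H$ of the four most valuable queries of $T^*$. Keep only the queries outside $H$ with $u_i\le u(H)/4$. These include all of $T^*\setminus H$. Let $s_i'$ be the memory cost of the types in $Q_i$ that $H$ does not need, and solve
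\[
\max\sum_iu_iz_i\quad\text{s.t.}\quad\sum_is_i'z_i\le M-\mem(H),\quad\sum_ib_iz_i\le C-b(H),\quad0\le z_i\le1 .
\]
The sum of $s_i'$ over $T^*\setminus H$ is at most $p\,(M-\mem(H))$. Hence setting $z_i=1/p$ on $T^*\setminus H$ and $z_i=0$ elsewhere is feasible. An optimal vertex of the LP has at most two fractional coordinates. Output $H$ together with the queries that have $z_i=1$ at this vertex. This set is feasible, and its utility is at least
\[
u(H)+\frac{\OPT-u(H)}{p}-2\cdot\frac{u(H)}4\ \ge\ \frac{\OPT}{p}.\qedhere
\]
\end{proof}

\subsection{A better approximation under bounded overload}

We now come to the main result.

\begin{nthm}\label{thm:main}
For every $\eps>0$ there is $L_0$ such that, for all fixed $p,\kappa\ge2$ with $\ln(p\kappa)\ge L_0$, IMLS on $(p,\kappa)$-instances has a randomized polynomial-time approximation with ratio $(1+\eps)\,p/\Gamma$. The exponent of the running time depends on $p$, $\kappa$ and $\eps$.
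\end{nthm}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. A relaxation gives each event type a value $x_j$ and each of its queries a value $y_i\le x_j$. If $Q_i$ is selected with probability $y_i/p$, a union bound shows that $E_j$ is needed with probability at most $x_j$. We select queries about $\Gamma$ times as often. The union bound still covers the queries with $y_i\le x_j/\Gamma$. Every other query of $E_j$ is noticeably correlated with $E_j$ in a semidefinite relaxation, unless $x_j$ is very close to $1$. A shared Gaussian vector then causes these queries to be selected together, so that $E_j$ is paid for once. If $x_j$ is very close to $1$, we use the fact that $E_j$ escapes all of its queries with probability at least about $e^{-\Gamma}$. This last case is the source of the condition $\Gamma\le\ln L$.

\section{Dual-bound load shedding}\label{sec:dual}

IDLS contains IMLS, so Theorem~\ref{thm:hard} and Corollary~\ref{cor} apply to it. The CPU budget does not change the achievable ratios.

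\begin{nthm}\label{thm:dual}
Theorems~\ref{thm:p} and~\ref{thm:main} hold with IDLS in place of IMLS.
\end{nthm}

The proof of Theorem~\ref{thm:p} already includes the CPU constraint, and so does Appendix~\ref{app:main}. Note that $\kappa$ still refers to memory alone. The total CPU demand may exceed $C$ by any factor.

\section{Conclusions and future work}\label{sec:conclusions}

We have improved the ratio $p/(1-f)$ for integral load shedding to $p$ for all $p\ge2$, and to $(1+o(1))\,p/\Gamma$ for fixed sharing and overload. Under SSEH, it is NP-hard to improve either leading constant.

The second algorithm is of theoretical interest only, since both $L_0$ and the exponent of its running time are large. It would be useful to obtain a ratio sublinear in $p$ with an exponent independent of $p$ and $\kappa$. We also leave open the best ratio for short queries, and the corresponding questions for the fractional variants of~\cite{HBN}.

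\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We choose small constants $\nu,\gamma,\tau,\eta>0$ in this order, and take $\delta$ from SSEH. We may assume $\delta|V|\ge2$. We may also assume $\delta\le2\eta$. Indeed, a random set of $\delta|V|$ vertices has expected stay at least $\delta/2$, so otherwise there are no NO instances, $\mathrm{P}=\mathrm{NP}$, and the lemma is trivial. Thus $\delta$ is as small as we wish.

\paragraph{The construction.}
Let $N$ be the largest integer with $1-(1-\delta)^N\le\mu$. Put $\Lambda=\ln\frac1{1-\mu}$ and $R=\lfloor(1-\gamma)N\rfloor$. Then
\[
1-(1-\delta)^N\ge\mu-\delta,\qquad \mu/2\le N\delta\le\Lambda .
\]
Let $P$ be the random-walk operator of the graph, extended to $V\cup\{\bot\}$ by fixing $\bot$. Draw independent pairs $(U_l,W_l)$ for $l=1,\dots,N$ as follows. For $l\le R$, the vertex $W_l$ is uniform in $V$, and $U_l$ equals $W_l$ with probability $\rho$ and $\bot$ otherwise. For $l>R$, the variables $U_l$ and $W_l$ have these same marginals but are independent.

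Obtain $X_l$ from $U_l$, and $Y_l$ from $W_l$, by independent steps of $P$. Let $X$ and $Y$ be the \emph{multisets} $\{X_1,\dots,X_N\}$ and $\{Y_1,\dots,Y_N\}$. Since $N$ is a constant, their joint distribution can be computed in polynomial time.

\paragraph{The YES case.}
Let $S$ have density $\delta$ and $\mathrm{stay}(S)\ge1-\eta$. Let $A$ and $B$ consist of the multisets that meet $S$. Then $\Pr[Y\in B]\le\mu$. By concavity in $\rho$,
\[
\Pr[X\in A]=1-(1-\rho\delta)^N\ge\rho\,(1-(1-\delta)^N)\ge\rho\mu-\delta .
\]
The probability that $X_l\in S$ and $Y_l\notin S$ is at most $2\eta\delta$ for $l\le R$, since one of two steps must cross the cut. It is at most $\delta$ for $l>R$. Hence $\Pr[X\in A,\,Y\notin B]\le(2\eta+\gamma)\Lambda+\delta$. Both error terms are at most $\xi$ when $\gamma$ and $\eta$ are small.

\paragraph{The NO case.}
Let $K\ge1$, and let $D,D'\subseteq V$ have density at most $K\delta$. Each splits into at most $4K$ parts of at most $\lfloor\delta|V|/2\rfloor$ vertices, and any two parts lie in a common set of density $\delta$. So a step from a uniform vertex $v$ to $v'$ satisfies
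\begin{equation}\label{eq:edges}
\Pr[v\in D,\ v'\in D']\le16K^2\eta\delta .
\end{equation}

Fix $\varphi$ and $\psi$, and define the martingales
\[
F_l=\E[\varphi(X)\mid U_1,\dots,U_l],\qquad G_l=\E[\psi(Y)\mid W_1,\dots,W_l],
\]
with increments $\Delta F_l=F_l-F_{l-1}$ and $\Delta G_l=G_l-G_{l-1}$. Given the first $R$ pairs, $X$ and $Y$ are independent. Hence $\E[\varphi\psi]=\E[F_RG_R]$.

We first show that the increments have small third moments. Fix $l\le R$ and condition on $U_1,\dots,U_{l-1}$. Let $d(w)=\E[\varphi(X)\mid X_l=w]-F_{l-1}$, so that $|d|\le1$ and $\Delta F_l=(Pd)(U_l)$. The variables $X_l,\dots,X_N$ are independent, each has the law of $U_l$, and $\varphi$ is symmetric in them. Therefore $d(X_l),\dots,d(X_N)$ are the projections of $\varphi(X)-F_{l-1}$ onto mutually orthogonal subspaces. Bessel's inequality gives
\[
\E\, d(X_l)^2\le\frac1{N-l+1}\le\frac1{\gamma N}\le K_0\delta,\qquad K_0=\frac2{\gamma\mu}.
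\]
As $P$ is an $L^2$ contraction, the sets $D=\{|Pd|>\tau\}$ and $D'=\{|d|>\tau/2\}$ each have probability at most $4K_0\delta/\tau^2$ under the law of $U_l$. For small $\delta$ this is less than $1-\rho$, so neither set contains $\bot$. Their densities in $V$ are at most $K\delta$, where $K=4K_0/(\rho\tau^2)$.

From every vertex of $D$, the walk enters $D'$ with probability at least $\tau/2$. By~\eqref{eq:edges}, $D$ has density at most $32K^2\eta\delta/\tau$. Thus $\E|\Delta F_l|^3\le\tau K_0\delta+32K^2\eta\delta/\tau$. The same argument, without $\bot$, applies to $G$. Since $R\delta\le\Lambda$,
\begin{equation}\label{eq:third}
\sum_{l\le R}\E\big[|\Delta F_l|^3+|\Delta G_l|^3\big]\le2\Lambda\,(\tau K_0+32K^2\eta/\tau).
\end{equation}
Choosing $\tau$ and then $\eta$ makes the right side arbitrarily small.

Next we bound the correlation of the increments. Given the first $l-1$ pairs, $\Delta F_l$ is a mean-zero function of $U_l$, and $\Delta G_l$ is a mean-zero function of $W_l$. The event $U_l=\bot$ is independent of $W_l$ and so contributes nothing to the mean of their product. By Cauchy--Schwarz, with all expectations conditional,
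\begin{equation}\label{eq:corr}
\big(\E[\Delta F_l\,\Delta G_l]\big)^2=\big(\E[\Delta F_l\cdot\one_{U_l\ne\bot}\Delta G_l]\big)^2\le\rho\;\E[\Delta F_l^2]\;\E[\Delta G_l^2].
\end{equation}

Now let $J(s,t)=(s+\nu)^\alpha(t+\nu)^\beta$, with $\nu$ so small that $|J(s,t)-s^\alpha t^\beta|\le\xi/3$ on $[0,1]^2$. The third derivatives of $J$ on this square are bounded in terms of $\alpha,\beta,\nu$. Both $J_{ss}$ and $J_{tt}$ have the sign of $\alpha-1$, and the assumption on the exponents says that $J_{ss}J_{tt}\ge\rho J_{st}^2$.

Expand $J(F_l,G_l)$ around $(F_{l-1},G_{l-1})$ and take the expectation given the first $l-1$ pairs. The linear term vanishes. By~\eqref{eq:corr}, the quadratic term is nonpositive if $\alpha,\beta<1$ and nonnegative if $\alpha,\beta>1$. By~\eqref{eq:third}, we can make the expected absolute remainders add up to at most $\xi/3$. For $\alpha,\beta<1$ we conclude that
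\[
\E[F_RG_R]\le\E[F_R^\alpha G_R^\beta]\le\E J(F_R,G_R)+\frac\xi3\le J(F_0,G_0)+\frac{2\xi}3\le(\E\varphi)^\alpha(\E\psi)^\beta+\xi .
\]
For $\alpha,\beta>1$ the same chain holds with the inequalities reversed and $-\xi$ in place of $\xi$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Fix a rational $\eps\le1/10$. It suffices to produce a gap of $(1-O(\eps))\,p/\Gamma$. Throughout, $L$ is large in terms of $\eps$, and $\xi$ is chosen last, small in terms of $p$, $\kappa$ and $\eps$.

For a pair of finite random variables $(Z,Z')$, define an instance $I(Z\mid Z')$ as follows. There is a query for each value $z$ of $Z$, with utility $\Pr[Z=z]$. Draw $Z'$, and then draw $p$ independent samples from the law of $Z$ given $Z'$. There is an event type for each resulting $p$-tuple. Its memory cost is the probability of the tuple, and it occurs in exactly the queries listed in the tuple. This is a $p$-instance of polynomial size, with total memory demand $1$.

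Suppose a set $T$ has $u(T)\ge m>0$. Then $\chi=\frac m{u(T)}\one_T$ takes values in $[0,1]$ and has mean $m$. With $h=\E[\chi(Z)\mid Z']$,
\begin{equation}\label{eq:mem}
\mem(T)\ge\E[1-(1-h)^p]\ge\E[1-e^{-ph}].
\end{equation}

\paragraph{Case 1: $\Gamma=L/\ln\kappa$.}
Here $\ln\kappa\ge L/\ln L$, so $\kappa$ is large. Apply Lemma~\ref{lem:gap} with
\[
\frac{(1-\eps)^3}{\Gamma}\le\rho\le\frac{(1-\eps)^2}{\Gamma},\qquad\mu=\frac{1-\eps}{\kappa},\qquad\alpha=1-\frac{\rho\eps}{1-\eps},\qquad\beta=\eps .
\]
The exponents are admissible because $(1-\alpha)(1-\beta)=\rho\beta$. Use the instance $I(X\mid Y)$ with $M=1/\kappa$.

In the YES case, $\mem(A)\le\mu+p\xi\le M$ and $u(A)\ge\rho\mu-\xi\ge(1-\eps)^5/(\kappa\Gamma)$.

In the NO case, suppose a feasible $T$ has utility at least $m=(1-\eps)^{-3}/(p\kappa)$. Let $D=\{ph>\eps\}$. By~\eqref{eq:mem}, $\Pr[D]\le2/(\eps\kappa)$. Since $m\ge e^{-L}$, we have $m^{\alpha-1}\le e^{L(1-\alpha)}\le\kappa^{\eps(1-\eps)}$. The lemma, applied to $\chi$ and $\one_D$, gives
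\[
\E[h\one_D]\le m^\alpha\Big(\frac2{\eps\kappa}\Big)^{\eps}+\xi\le m\,(2/\eps)^\eps\kappa^{-\eps^2}+\xi\le\eps m .
\]
Outside $D$ we have $1-e^{-ph}\ge(1-\eps)ph$. So~\eqref{eq:mem} yields $\mem(T)\ge(1-\eps)^2pm>M$, a contradiction. The gap is at least $(1-\eps)^8p/\Gamma$.

\paragraph{Case 2: $\Gamma=\ln L$.}
Here $\ln\kappa\le L/\ln L$, so $p\ge e^{L/2}$. Apply Lemma~\ref{lem:gap} with
\[
\tfrac12L^{-1-2\eps}\le\rho\le L^{-1-2\eps},\qquad\mu=\eps,\qquad\alpha=1+2L^{-\eps},\qquad\beta=1+2L^{-1-\eps}.
\]
The exponents are admissible because $(\alpha-1)(\beta-1)\ge4\rho$ and $\alpha,\beta\le2$. Put $\sigma=\eps\rho/2$, and use the instance $I(Y\mid X)$ with $M=1-\sigma$. Its total demand is at most $2M\le\kappa M$.

In the YES case, select the queries outside $B$. Their utility is at least $1-\eps$. They need no tuple that lies entirely in $B$, and such tuples have total cost at least $\Pr[X\in A]-p\xi\ge\sigma$. So the selection is feasible.

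In the NO case, let $T$ have utility at least $m=(1+5\eps)(\ln L)/p$, and let $D=\{h<(1-\eps)m\}$. We claim that $\Pr[D]<\sigma/2$. Otherwise some multiple $\varphi$ of $\one_D$ takes values in $[0,1]$ and has mean $\sigma/2$. It satisfies $\E[\varphi\chi]=\E[\varphi h]\le(1-\eps)m\sigma/2$. On the other hand, $m\ge e^{-L}$ and $\ln(2/\sigma)=O(\ln L)$, so the lemma gives
\[
\E[\varphi\chi]\ge\frac{m\sigma}2\exp\big(-2L^{-\eps}\ln(2/\sigma)-2L^{-\eps}\big)-\xi>(1-\eps)\frac{m\sigma}2 .
\]
This proves the claim. Now~\eqref{eq:mem} gives
\[
1-\mem(T)<\frac\sigma2+e^{-(1-\eps)pm}\le\frac\sigma2+L^{-1-3\eps}\le\sigma,
\]
so $T$ is infeasible. The gap is at least $\frac{1-\eps}{1+5\eps}\cdot p/\Gamma$. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:dual}}\label{app:main}

We give the algorithm for IDLS. Fix $\eps\le1/10$. It suffices to obtain ratio $(1+O(\eps))\,p/\Gamma$ when $L$ is large in terms of $\eps$. In particular $\Gamma\ge1$. If $\ln p<\eps L$, then $\Gamma\le1/(1-\eps)$ and the algorithm of Theorem~\ref{thm:p} suffices. So assume $\ln p\ge\eps L$, and put
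\[
\theta=(1-5\eps)\,\Gamma/p .
\]
Then $\theta\le e^{-\eps L}\ln L\le\eps$. Let $\zeta>0$ be a constant to be fixed at the end in terms of $p,\kappa,\eps$, and let $K=\lceil(p+3)/\zeta\rceil$.

\subsection{Removing heavy queries}

Delete every query that is infeasible on its own. Then $\max_iu_i\le\OPT\le|\mathcal{Q}|\max_iu_i$, and we may assume $\OPT>0$. By trying $O(\eps^{-1}\log|\mathcal{Q}|)$ values, we may assume that we know $U$ with $U\le\OPT\le(1+\eps)U$. Give $Q_i$ the weight
\[
\omega_i=\frac{s_i}M+\frac{b_i}C+\frac{u_i}U,
\]
and call it \emph{heavy} if $\omega_i>\zeta$. An optimal set has total weight at most $p+3$, so it contains at most $K$ heavy queries.

The algorithm tries all sets of at most $K$ queries. If a feasible one has utility at least $\eps U\ge\theta U$, we are done. Otherwise we delete all heavy queries. What is left of the optimal set shows that the following system has a solution:
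\begin{equation}\label{eq:system}
\begin{gathered}
X_j^2=X_j,\qquad Y_i^2=Y_i,\qquad Y_iX_j=Y_i\quad(E_j\in Q_i),\\
\sum_ja_jX_j\le M,\qquad\sum_ib_iY_i\le C,\qquad(1-\eps)U\le\sum_iu_iY_i\le2U .
\end{gathered}
\end{equation}

\subsection{The relaxation}

A \emph{pseudo-expectation} of degree $D$ for~\eqref{eq:system} is a linear functional $\pE$ on polynomials of degree at most $D$ with the following properties, each required whenever the degree permits. It satisfies $\pE1=1$ and $\pE[q^2]\ge0$. It satisfies $\pE[q^2h]\ge0$ for each inequality $h\ge0$ of the system, and $\pE[qh]=0$ for each equation $h=0$. For constant $D$, finding one is a semidefinite program of polynomial size~\cite{Las}. We take $D=2K+4$.

As usual we describe the algorithm in exact arithmetic. The program can be solved with exponentially small error. Such errors are harmless, since the algorithm divides only by marginals and variances that are bounded below by constants, and the final estimates have constant slack.

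Write $x_j=\pE X_j$ and $y_i=\pE Y_i$, which lie in $[0,1]$. The covariance matrix of the variables under $\pE$ is positive semidefinite. For $E_j\in Q_i$ we have $x_j-y_i=\pE(X_j-Y_i)^2\ge0$. Hence $\sum_is_iy_i\le pM$, and
\begin{equation}\label{eq:weight}
\sum_i\omega_iy_i\le p+3 .
\end{equation}
Put $y_{\min}=e^{-2L}$. Call $Q_i$ \emph{active} if $y_{\min}\le y_i\le1-y_{\min}$, and let $\mathcal{A}$ be the set of active indices.

For $k\in\mathcal{A}$, we can condition on $Y_k=1$ or $Y_k=0$ by passing to $\pE[\,\cdot\,Y_k]/y_k$ or $\pE[\,\cdot\,(1-Y_k)]/(1-y_k)$. Both are pseudo-expectations for~\eqref{eq:system}, of degree smaller by two. If we choose between them with probabilities $y_k$ and $1-y_k$, the new value of $y_i$ has mean $y_i$ and variance $\Cov(Y_i,Y_k)^2/\Var(Y_k)$. So one of the two choices lowers the potential $\sum_i\omega_iy_i(1-y_i)$ by at least
\[
\Delta_k=\sum_i\omega_i\,\Cov(Y_i,Y_k)^2/\Var(Y_k).
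\]
We make such a choice as long as some currently active $k$ has $\Delta_k>\zeta$. The potential lies in $[0,p+3]$, so we stop after fewer than $K$ steps. From now on, all notation refers to the final pseudo-expectation.

For $i,k\in\mathcal{A}$, let $r_{ik}$ be the correlation coefficient of $Y_i$ and $Y_k$. Active variables have variance at least $y_{\min}/2$, so $\sum_{i\in\mathcal{A}}\omega_ir_{ik}^2\le2\zeta/y_{\min}$ for every $k\in\mathcal{A}$. By~\eqref{eq:weight}, their total weight is at most $W=(p+3)/y_{\min}$. Cauchy--Schwarz gives
\begin{equation}\label{eq:global}
\sum_{i,k\in\mathcal{A}}\omega_i\omega_k|r_{ik}|\le W\sqrt{2W\zeta/y_{\min}} .
\end{equation}

\subsection{The rounding}

Draw jointly Gaussian standard normal variables $(g_i)_{i\in\mathcal{A}}$ with correlations $r_{ik}$. For active queries put
\[
\tau_i=\sqrt{2(1-\eps)\ln(p/y_i)},\qquad\pi_i=\min\big\{\eps,\ \theta y_i\,e^{\tau_ig_i-\tau_i^2/2}\big\}.
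\]
For the other queries put $\pi_i=\theta y_i$. Given $g$, place each $Q_i$ in $T$ independently with probability $\pi_i$.

Below, $Z$ is a standard normal variable. We use the bound $\Pr[Z\ge t]\le e^{-t^2/2}$ for $t\ge0$. We also use the following identity for jointly Gaussian standard normals $g,g'$ with correlation $r$:
\begin{equation}\label{eq:tilt}
\E\big[e^{\tau g-\tau^2/2}\,\one_{g'\le t}\big]=\Pr[Z+\tau r\le t].
\end{equation}

\begin{nlem}\label{lem:query}
Every query satisfies $(1-\eps)\theta y_i\le\Pr[Q_i\in T]\le\theta y_i$.
\end{nlem}

\begin{proof}
Only the lower bound for an active query needs proof. Let $\ell=\ln(p/y_i)\ge\eps L$. Keeping only the outcomes in which the cap $\eps$ is not exceeded, and using~\eqref{eq:tilt} with $r=1$, we get
\[
\E\pi_i\ge\theta y_i\Pr\big[\theta y_i\,e^{\tau_iZ+\tau_i^2/2}\le\eps\big].
\]
Since $\theta y_i\le\Gamma e^{-\ell}$, we have $\theta y_i\,e^{\tau_iZ+\tau_i^2/2}\le\Gamma\exp(-\eps\ell+\sqrt{2\ell}\,|Z|)$. If $|Z|\le\eps\sqrt{\ell/8}$, this is at most $e^{-\eps^2L/2}\ln L\le\eps$. For large $L$, that condition on $Z$ holds with probability at least $1-\eps$.
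\end{proof}

The next lemma is the main step.

\begin{nlem}\label{lem:event}
The set $T$ needs $E_j$ with probability at most $(1-1/L)\max\{x_j,\ 1/(2L\kappa)\}$.
\end{nlem}

\begin{proof}
Suppose first that $1-x_j\le L^{\eps-1}$. Since $\pi_i\le\eps$, we have $1-\pi_i\ge e^{-\pi_i/(1-\eps)}$. By Jensen's inequality and $\Gamma\le\ln L$, the probability that $E_j$ is not needed is
\[
\E\prod_{Q_i\ni E_j}(1-\pi_i)\ \ge\ e^{-p\theta/(1-\eps)}\ \ge\ L^{4\eps-1}\ \ge\ 2L^{\eps-1}\ \ge\ 1-(1-1/L)x_j .
\]

Now suppose that $1-x_j>L^{\eps-1}$. If $x_j=0$, no query containing $E_j$ is ever selected, so assume $x_j>0$. Put $x=\max\{x_j,1/(2L\kappa)\}$, and note that $1-x\ge L^{\eps-1}$. For the analysis, extend the Gaussian family by a standard normal $g'$ whose correlation with each $g_i$ is that of $X_j$ with $Y_i$. This is possible because the covariance matrix under $\pE$ is positive semidefinite. Let $t=\sqrt{2\ln(1/(\eps x))}$, so that $\Pr[g'>t]\le\eps x$. We claim that every $Q_i$ containing $E_j$ satisfies
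\begin{equation}\label{eq:claim}
\Pr[Q_i\in T,\ g'\le t]\le(1-2\eps)\,x/p .
\end{equation}
A union bound then shows that $E_j$ is needed with probability at most $(1-\eps)x\le(1-1/L)x$.

If $\theta y_i\le(1-2\eps)x/p$, the claim follows from Lemma~\ref{lem:query}. Otherwise
\[
(1+3\eps)\,x/\Gamma\le y_i\le x_j\le x .
\]
Then $Q_i$ is active, because $y_i\ge1/(2L\kappa\ln L)\ge y_{\min}$ and $1-y_i\ge L^{\eps-1}\ge y_{\min}$. Since $\Cov(Y_i,X_j)=y_i(1-x_j)$, the correlation $r$ of $g_i$ and $g'$ is positive, and
\[
r^2=\frac{y_i(1-x_j)}{(1-y_i)x_j}\ge\frac{y_i(1-x)}x\ge\frac{(1+3\eps)(1-x)}\Gamma .
\]
Put $H=\tau_i^2r^2/2$ and $v=\ln(1/x)$. As $y_i\le x$,
\begin{equation}\label{eq:H}
H\ \ge\ (1-\eps)(1+3\eps)(1-x)\,\frac{\ln p+v}\Gamma\ \ge\ \frac{\eps L^\eps}{\ln L}.
\end{equation}

We next show that
\begin{equation}\label{eq:v}
v\le\frac H{1+\eps/2}+\ln(2L).
\end{equation}
If $x>\eps$, this holds because $v<\ln(1/\eps)\le\ln(2L)$. If $x\le\eps$, let $v'=\min\{v,\ln\kappa\}$. Then $v\le v'+\ln(2L)$ by the definition of $x$. Moreover
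\[
\ln p+v\ \ge\ v'\Big(\frac{\ln p}{\ln\kappa}+1\Big)\ =\ \frac{v'L}{\ln\kappa}\ \ge\ \Gamma v' .
\]
So~\eqref{eq:H} gives $H\ge(1-\eps)^2(1+3\eps)v'\ge(1+\eps/2)v'$, which proves~\eqref{eq:v}.

Since $t^2/2=v+\ln(1/\eps)$, inequality~\eqref{eq:v} yields
\[
\frac{\tau_ir-t}{\sqrt2}\ \ge\ \Big(1-\frac1{\sqrt{1+\eps/2}}\Big)\sqrt H-\sqrt{2\ln(2L)}\ \ge\ \sqrt{\ln(2\Gamma)} .
\]
The last step holds for large $L$ by~\eqref{eq:H} and $\Gamma\le\ln L$. Finally, by~\eqref{eq:tilt},
\[
\Pr[Q_i\in T,\ g'\le t]\le\theta y_i\Pr[Z\le t-\tau_ir]\le\frac{\Gamma x}p\cdot\frac1{2\Gamma}=\frac x{2p},
\]
which implies~\eqref{eq:claim}.
\end{proof}

The two lemmas, the constraints~\eqref{eq:system}, and the overload bound $\sum_ja_j\le\kappa M$ give
\begin{equation}\label{eq:means}
\E\,\frac{\mem(T)}M\le\Big(1-\frac1L\Big)\Big(1+\frac1{2L}\Big)\le1-\frac1{2L},\qquad
\E\,\frac{b(T)}C\le\theta,\qquad
\E\,\frac{u(T)}U\ge(1-\eps)^2\theta .
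\end{equation}

\subsection{Meeting the budgets}

Let $\Phi$ be any of $\mem(T)/M$, $b(T)/C$ and $u(T)/U$. Adding or removing $Q_i$ changes $\Phi$ by at most $\omega_i\le\zeta$. The Efron--Stein inequality and~\eqref{eq:weight} give
\[
\E\,\Var(\Phi\mid g)\le\sum_i\omega_i^2\,\E\pi_i\le\zeta(p+3).
\]

The conditional mean $\E[\Phi\mid g]$ is multilinear in the $\pi_i$, and its $i$th partial derivative has absolute value at most $\omega_i$. For $i\in\mathcal{A}$, the function $\pi_i$ is $\tau_i$-Lipschitz in $g_i$, and $\tau_i^2\le6L$. Write $g_i=\langle e_i,z\rangle$, where $z$ is a standard Gaussian vector and $\langle e_i,e_k\rangle=r_{ik}$. Almost everywhere, the gradient of $\E[\Phi\mid g]$ with respect to $z$ has the form $\sum_{i\in\mathcal{A}}d_ie_i$ with $|d_i|\le\sqrt{6L}\,\omega_i$. The Gaussian Poincar\'e inequality, $\Var F(z)\le\E\|\nabla F(z)\|^2$, together with~\eqref{eq:global} gives
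\[
\Var\,\E[\Phi\mid g]\le6L\,W\sqrt{2W\zeta/y_{\min}} .
\]

Thus $\Var\Phi=O(\sqrt\zeta)$, with a constant that depends only on $p$ and $\kappa$. By Chebyshev's inequality we can fix $\zeta$ so that each of the three quantities deviates from its mean by more than $\min\{1/(2L),\eps\theta\}$ with probability at most $1/6$. By~\eqref{eq:means}, with probability at least $1/2$ we then have $\mem(T)\le M$, $b(T)\le C$, and
\[
u(T)\ \ge\ (1-3\eps)\,\theta U\ \ge\ \frac{(1-3\eps)(1-5\eps)}{1+\eps}\cdot\frac\Gamma p\cdot\OPT .
\]
The algorithm returns the best feasible set found over all values of $U$. On inputs of length $n$ it takes time $n^{O(K)}$. \qed

\end{document}
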